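# Aliasing limits the efficiency of thinning a Markov chain sampler

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that one step of a Markov chain has cost 1 and one evaluation of the quantity of interest has cost $\theta$. Owen (2017) shows that under AR(1) autocorrelations, the efficiency gain from the best thinning factor approaches $1+\theta$ as the chain slows down. We find how much of that gain is guaranteed without the AR(1) form.

Let the integrated autocorrelation time be at least $s$, and let $|\rho_\ell|\le e^{-\ell/T}$ with $T=s^A$. Fix $\theta>0$ and $A\ge1$, and let $s\to\infty$. If $A<2$, then thinning by a random prime attains the full gain $1+\theta$. If $A\ge2$, the worst case gain of the best thinning factor tends to $\max\{1,(1+\theta)/A\}$ for nonnegative autocorrelations, and to $1$ for signed ones. The examples are finite nonreversible chains that alias all thinning factors at once.

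We also take the worst case over $\theta$ and $s\ge1$ as $T\to\infty$. Relative to a benchmark that stratified sampling attains within a constant factor, the best thinning then loses a factor $(1+o(1))\log T/\log\log T$ for nonnegative autocorrelations, and $T^{1/4+o(1)}$ for signed ones.

## 1 Introduction

Thinning a Markov chain by a factor $k$ means using only the states at times $k,2k,3k,\dots$. For a run of fixed length this cannot reduce the asymptotic variance (Geyer, 1992; MacEachern and Berliner, 1994). For a fixed amount of computation it can, because the evaluations saved pay for a longer run (Geyer, 1991).

Owen (2017) quantifies this effect when an evaluation costs $\theta$ times as much as a transition. For autocorrelations $\rho_\ell=\rho^\ell$, the gain from the best $k$ tends to $1+\theta$ as $\rho\to1$. To show that the benefit does not depend on an exact AR(1) form, his Section 4 allows any autocorrelations between two AR(1) envelopes. We write that condition as
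$$
e^{-\ell/s}\le\rho_\ell\le e^{-\ell/T},\qquad \ell\ge1. \tag{1}
$$
His lower bound on the gain is at most about $(1+\theta)s/T$, so it is informative only when the two time scales are comparable.

This paper asks how far such a guarantee can be improved. The obstacle is aliasing. A nonreversible chain can have its correlation concentrated at multiples of some period, and then thinning by that period removes none of it. It is easy to defeat one thinning factor this way. The question is how large $T$ must be for a single chain to defeat all of them.

The answer depends on $A=\log T/\log s$, and not on $T/s$. Table 1 gives it for fixed $\theta$, when the integrated autocorrelation time is at least $s$. The guarantee drops discontinuously at $A=2$.

| Autocorrelations | $1\le A<2$ | $A\ge2$ |
|---|---|---|
| Monotone, or from a reversible chain | $1+\theta$ | $1+\theta$ |
| Nonnegative | $1+\theta$ | $\max\{1,(1+\theta)/A\}$ |
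| Either sign | $1+\theta$ | $1$ |

*Table 1: Limit as $s\to\infty$ of the worst case efficiency of the best thinning factor. Autocorrelations are at most $e^{-\ell/T}$ in absolute value, with $T=s^A$. The first row is elementary. The other two are Theorem 1.*

Under condition (1) itself, the middle row is still a lower bound on the gain, whereas Owen's bound tends to zero for every $A>1$. For $A\ge3$ we show that the guarantee under (1) cannot be raised above $\max\{1,(1+\theta)/(A-1)\}$. The middle row is again exact if the lower envelope in (1) is multiplied by any constant in $(0,1)$.

The danger of periodicity is familiar from systematic sampling (Madow and Madow, 1944), and Cochran (1946) compares systematic and stratified samples of autocorrelated populations. Rosenthal (2003) uses a random number of steps to improve the convergence of nearly periodic chains. Łatuszyński and Roberts (2013) study the asymptotic variance of reversible chains observed at random times. Riabiz et al. (2022) select states by inspecting the output, which we do not consider. To our knowledge, the worst case efficiency of the best thinning factor has not been determined before.

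Our guarantees use known tools. A random prime is used against aliasing in lattice rules by Bakhvalov (1961) and by Kritzer et al. (2019). Our two inequalities come from the larger sieve of Gallagher (1971) and from the large sieve. The main work is in constructing chains that match them, including the leading constant in the nonnegative case.

Section 2 defines efficiency and treats the cases without aliasing. Section 3 bounds the variance under a random prime thinning factor. Section 4 constructs the examples. Section 5 proves the limits in Table 1, and Section 6 treats condition (1). Section 7 takes the worst case over $\theta$, and Section 8 describes the gaps that remain.

There is a simple practical lesson. When periodicity is a concern, one can evaluate a randomly chosen state from each block of $k$, instead of the last one. This has the same cost as thinning and is safe from all of our examples.

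## 2 Asymptotic efficiency

Let $X_t$ be a stationary Markov chain and let $Y_t=f(X_t)$ have variance $\sigma^2\in(0,\infty)$ and autocorrelations $\rho_\ell=\rho_{-\ell}$. The word "chain" will include the choice of $f$. We assume throughout that
$$
|\rho_\ell|\le e^{-\ell/T},\qquad \ell\ge1, \tag{2}
$$
for some $T\ge4$. Put
$$
\tau_k=\sum_{\ell\in\mathbb Z}\rho_{k\ell},\qquad \tau=\tau_1,\qquad W_k=(k+\theta)\tau_k .
$$
Here $\tau$ is the integrated autocorrelation time. An average of $n$ values thinned by $k$ costs $n(k+\theta)$ and has asymptotic variance $\sigma^2\tau_k/n$. So $\sigma^2W_k$ is the product of cost and variance, and Owen's efficiency is
$$
\mathrm{eff}(k)=W_1/W_k=(1+\theta)\tau/W_k .
$$
We may also draw a bounded random factor $K$ once, before the run. The average is unbiased given $K$, so the efficiency is then $W_1/\mathbb E W_K$.

For $1\le s\le T$, let $\mathcal C(s,T)$ be the class of chains satisfying (2) and $\tau\ge s$. Let $\mathcal C_+(s,T)$ be the subclass with all $\rho_\ell\ge0$. The guaranteed efficiencies are
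$$
G(\theta,s,T)=\inf_{\mathcal C(s,T)}\ \sup_{k\ge1}\mathrm{eff}(k),
\qquad
G_+(\theta,s,T)=\inf_{\mathcal C_+(s,T)}\ \sup_{k\ge1}\mathrm{eff}(k).
$$
In these definitions $k$ may be chosen with full knowledge of the chain.

We will often use
$$
\sum_{j\in\mathbb Z}e^{-2u|j|}=\coth u
\quad\text{and}\quad
\frac1u\le\coth u\le1+\frac1u,\qquad u>0. \tag{3}
$$
The spectral density $S(\alpha)=\sum_{\ell\in\mathbb Z}\rho_\ell e^{2\pi i\ell\alpha}$ is nonnegative. Summing over $k$th roots of unity gives the aliasing formula
$$
k\tau_k=\tau+\sum_{a=1}^{k-1}S(a/k). \tag{4}
$$
Thus $k\tau_k\ge\tau$, and $\mathrm{eff}(k)\le1+\theta$ for all of our chains. For nonnegative autocorrelations we also have $\tau_k\ge1$, so
$$
W_k\ge\theta+\tau\quad\text{for all }k. \tag{5}
$$

We use $\theta+\tau$ as a benchmark. The next proposition collects some standard calculations showing when it is nearly attained. By *stratified thinning* we mean choosing one time uniformly and independently from each block of $k$ consecutive times.

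**Proposition 1.** *Suppose that $\tau>0$, and let $k$ be the least odd integer with $k\ge\sqrt{\theta\tau}$. If the chain is reversible, or if $\rho_1\ge\rho_2\ge\cdots\ge0$, then*
$$
W_k\le(\sqrt\theta+\sqrt\tau)^2+2 .
$$
*For stratified thinning, the corresponding quantity obeys this bound without either assumption.*

*Proof.* It suffices to show $\tau_k\le1+\tau/k$, since then $W_k\le\theta+\tau+k+\theta\tau/k$. In the monotone case this follows by summing $k\rho_{k\ell}\le\rho_{k\ell-k+1}+\dots+\rho_{k\ell}$ over $\ell\ge1$.

In the reversible case, the spectral theorem makes $\rho_\ell$ a mixture of sequences $\gamma^{|\ell|}$ with $|\gamma|<1$. It is enough to check each of these. If $\gamma\le0$, then $(1+\gamma^k)/(1-\gamma^k)\le1$ because $k$ is odd. If $\gamma=e^{-2u}$, then (3) gives $\coth(ku)\le1+k^{-1}\coth u$.

For stratified thinning with $n$ blocks, condition on the path. The conditional mean of the estimate is the average of all $nk$ values, whose asymptotic variance is $\sigma^2\tau/(nk)$. The conditional variance has expectation at most $\sigma^2/n$. So the analogue of $\tau_k$ is at most $1+\tau/k$. ∎

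For fixed $\theta$ the bound is $(1+o(1))\tau$ as $\tau\to\infty$. That proves the first row of Table 1. For $\tau\ge1$ the bound is at most $4(\theta+\tau)$.

## 3 Inequalities for prime thinning factors

From here on $p$ and $q$ denote primes, and $\pi(x)$ counts the primes up to $x$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We use the classical estimates of Chebyshev and Mertens (see Montgomery and Vaughan, 2007, Chapter 2). For $x\ge2$,
$$
\sum_{p\le x}\log p\le2x,
\qquad
\frac{cx}{\log x}\le\pi(x)-\pi(x/2)\le\pi(x)\le\frac{Cx}{\log x}.
$$
Also $\log\mathrm{lcm}(1,\dots,n)=O(n)$, and for $x\ge1$,
$$
\lambda(x)\equiv\sum_{p\le x}\frac{\log p}{p}=\log x+O(1). \tag{6}
$$
Put $N=\lceil T\log(2T)\rceil$, so that $e^{-N/T}\le1/(2T)$.

The first inequality holds because a lag of moderate size cannot have many prime factors. This is the idea behind the larger sieve.

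**Proposition 2.** *Suppose that all $\rho_\ell\ge0$. For $x\ge2$, let $Z(x)=\sum_{p\le x}(\log p)/(p+\theta)$. Let $K$ equal $p\le x$ with probability $(\log p)/((p+\theta)Z(x))$. Then*
$$
\mathbb EW_K\le\frac{2x+\tau\log N}{Z(x)} .
$$

*Proof.* Since $\sum_{p\mid\ell}\log p\le\log\ell$,
$$
\sum_p(\tau_p-1)\log p\le2\sum_{\ell\ge1}\rho_\ell\log\ell
\le(\tau-1)\log N+2\sum_{j\ge1}e^{-(N+j)/T}\log\Bigl(1+\frac jN\Bigr).
$$
Now $\log(1+j/N)\le j/N$ and $\sum_{j\ge1}je^{-j/T}\le T^2$. So the last term is at most $T/N\le\log N$, and the whole right side is at most $\tau\log N$. Every $\tau_p-1$ is nonnegative, and therefore
$$
Z(x)\,\mathbb EW_K=\sum_{p\le x}\tau_p\log p\le2x+\tau\log N. \qquad ∎
$$

The second inequality holds because the frequencies $a/p$ in (4) are too well separated for $S$ to be large at many of them. We use the large sieve in the form given by Montgomery and Vaughan (1973). If $\alpha_1,\dots,\alpha_J$ are at least $\delta$ apart modulo 1, then for any complex numbers $a_n$,
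$$
\sum_{j=1}^J\Bigl|\sum_{n=0}^Na_ne^{2\pi in\alpha_j}\Bigr|^2\le(N+1+\delta^{-1})\sum_{n=0}^N|a_n|^2. \tag{7}
$$

**Proposition 3.** *Let $x\ge\sqrt{N+1}$, and let $K$ be uniform on the primes in $(x/2,x]$. Then, for autocorrelations of either sign,*
$$
\mathbb EW_K\le(1+2\theta/x)(\tau+Cx\log x).
$$

*Proof.* We have $\sum_{|\ell|>N}|\rho_\ell|\le2Te^{-N/T}\le1$. Hence
$$
\tilde S(\alpha)\equiv1+\sum_{|\ell|\le N}\rho_\ell e^{2\pi i\ell\alpha}\ge S(\alpha)\ge0 .
$$
By the Fejér–Riesz theorem, this nonnegative trigonometric polynomial can be written as $|\sum_{n=0}^Na_ne^{2\pi in\alpha}|^2$. Integrating over $[0,1]$ shows that $\sum_n|a_n|^2=2$.

The fractions $a/p$ with $1\le a<p\le x$ are at least $x^{-2}$ apart modulo 1. From (4) and (7),
$$
\sum_{x/2<p\le x}(p\tau_p-\tau)\le2(N+1+x^2)\le4x^2 .
$$
The sum has at least $cx/\log x$ terms, so $\mathbb E(K\tau_K)\le\tau+Cx\log x$. Finally, $W_K\le(1+2\theta/x)K\tau_K$. ∎

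## 4 Chains that alias every thinning factor

Write $r=e^{-1/T}$. Take a finite set with its uniform distribution, a permutation $\phi$ of that set, and a number $\beta\in[0,r]$. At each step apply $\phi$ with probability $\beta$, and otherwise draw a new uniform state. A function $g$ with mean 0 and variance 1 then has lag $\ell$ autocorrelation $\beta^\ell\,\mathbb E[g(X_0)g(\phi^\ell X_0)]$. We need three cases.

1. The identity on $\{-1,1\}$ gives $\beta^\ell$. For $\beta=0$ this means $1\{\ell=0\}$.
2. The cyclic shift on $\{-1,1\}^m$, with $g$ the first coordinate and $\beta=r$, gives $r^\ell1\{m\mid\ell\}$.
3. Adding 1 modulo $p$, with $g(j)\propto\cos(2\pi j/p)$ and $\beta=r$, gives $r^\ell\cos(2\pi\ell/p)$.

We can run finitely many of these chains independently and take $f=\sum_j\sqrt{w_j}\,g_j$. Therefore every finite convex combination of these sequences is the autocorrelation function of a finite chain. That chain satisfies (2), and all of its transition probabilities are positive.

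### 4.1 Nonnegative autocorrelations

We describe a mixture of periods by a *random period* $M$, meaning a random positive integer with finitely many possible values. It only specifies the weights of the mixture, and the resulting transition matrix is not random.

**Lemma 1.** *Let $M$ be a random period and $\beta\in[0,r]$. Let $v>0$ satisfy $w\equiv v\,\mathbb EM/(2T)\le1$. Then there is a finite chain with $(1-w)\beta^\ell\le\rho_\ell\le r^\ell$ for $\ell\ge1$, and*
$$
v\le\tau\le v+\frac{1+\beta}{1-\beta},
\qquad
k\tau_k\ge v\,\mathbb E\gcd(k,M)\quad\text{for all }k. \tag{8}
$$
*Suppose also that, for some $L\ge1$,*
$$
\mathbb E\gcd(k,M)\ge\min(k,L)\quad\text{for }1\le k\le Lv. \tag{9}
$$
*Then $W_k\ge v\min(k+\theta,L)$ for all $k\ge1$, and so*
$$
\sup_k\mathrm{eff}(k)\le\frac\tau v\max\Bigl\{1,\frac{1+\theta}L\Bigr\}. \tag{10}
$$

*Proof.* Take the convex combination
$$
\rho_\ell=(1-w)\beta^\ell+\frac v{2T}\,r^\ell\,\mathbb E\bigl[M\,1\{M\mid\ell\}\bigr].
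$$
Summing over multiples of $k$ gives
$$
\tau_k=(1-w)\frac{1+\beta^k}{1-\beta^k}+\frac v{2T}\,\mathbb E\Bigl[M\coth\frac{\mathrm{lcm}(k,M)}{2T}\Bigr].
$$
By (3), the second term is at least $v\,\mathbb E\gcd(k,M)/k$. For $k=1$ it is at most $v+w$. This proves (8).

Under (9) we get $k\tau_k\ge v\min(k,L)$ for $k\le Lv$. The same holds for $k>Lv$, because $\tau_k\ge1$. Thus $W_k\ge v(k+\theta)$ when $k\le L$, and $W_k\ge vL$ when $k>L$. ∎

We now want a period that satisfies (9) and is as small as possible. For a prime,
$$
\mathbb E\gcd(p,M)=1+(p-1)\Pr(p\mid M). \tag{11}
$$
So each large prime $p\le Lv$ must divide $M$ with probability at least about $(L-1)/p$. By (6), that forces $\mathbb E\log M$ to be at least about $(L-1)\log v$.

Lemma 1 involves $\mathbb EM$, not $\mathbb E\log M$. To lose nothing, we must choose the prime factors so that their product is hardly ever much larger than $v^{L-1}$. The next lemma does this by pairing a large prime with a random integer of complementary size. Such pairings are familiar from probabilistic bin packing (Karmarkar, 1982).

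**Lemma 2.** *Fix $A\ge2$ and $1\le L<A$. For all large $v$ there is a random period $M$ satisfying (9), with $\mathbb EM=o(v^{A-1})$ as $v\to\infty$.*

*Proof.* Write $B=A-1=m+b$, where $m\ge1$ is an integer and $0\le b<1$. Fix an integer $z\ge A$ so large that, with $\eta=1-1/z$,
$$
\eta\,(\eta B-3m^2/z)>L-1. \tag{12}
$$
Put $x=v/\log v$. We treat the primes in $(z,x]$, then those in $(x,Lv]$, and then general $k$.

*Primes in $(z,x]$.* For real $y\ge1$, let $U(y)$ be a uniform draw from $\{1,\dots,\lceil zy\rceil\}$. Then $U(y)\le2zy$, and
$$
\Pr(p\text{ divides }U(y))\le\frac1p\ \text{ for all }p,
\qquad
\Pr(p\text{ divides }U(y))\ge\frac\eta p\ \text{ for }p\le y. \tag{13}
$$
Draw a prime $Q\le x$ with $\Pr(Q=q)=(\log q)/(q\lambda(x))$. By (6), uniformly in $u\in[0,1]$ and $q\le x$,
$$
\Pr(Q\le x^u)=u+o(1),
\qquad
q\Pr(Q=q)=\frac{\log q}{\log x}+o(1). \tag{14}
$$
Define
$$
(V_0,V_1)=
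\begin{cases}
\bigl(U(x^b),\,U(x)\bigr),&Q\le x^b,\\
\bigl(Q,\,U(x^{1+b}/Q)\bigr),&Q>x^b,
\end{cases}
$$
and let $V_2,\dots,V_m$ be copies of $U(x)$. All the uniform draws are independent given $Q$. In both cases,
$$
M_0\equiv V_0V_1\cdots V_m\le(2z)^{m+1}x^B .
$$

Fix a prime $p=x^u$ in $(z,x]$, and let $E_j$ be the event that $p$ divides $V_j$. The error terms below are uniform in $p$.

Suppose first that $u\le b$. Then $p\Pr(E_0)\ge\eta\Pr(Q\le x^b)=\eta b-o(1)$. Also $V_1$ is always a draw $U(y)$ with $y\ge x^b\ge p$, so $p\Pr(E_1)\ge\eta$.

Suppose instead that $u>b$. Then $p\Pr(E_0)\ge p\Pr(Q=p)=u-o(1)$. Also $V_1$ is a draw $U(y)$ with $y\ge p$ whenever $Q\le x^{1+b-u}$, so $p\Pr(E_1)\ge\eta(1+b-u)-o(1)$.

In either case, adding the contributions of $V_2,\dots,V_m$ gives
$$
p\sum_{j=0}^m\Pr(E_j)\ge\eta B-o(1).
$$
For large $x$, (13) and (14) give $\Pr(E_i)\le3/p$ for every $i$. For $j>i$, the conditional probability of $E_j$ given $Q$ and $V_i$ is at most $1/p$. Thus $\Pr(E_i\cap E_j)\le3/p^2$. There are at most $m^2$ such pairs, so Bonferroni's inequality yields
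$$
p\Pr(p\text{ divides }M_0)\ge\eta B-3m^2/z-o(1). \tag{15}
$$

*Primes in $(x,Lv]$.* Let $M_1$ equal each prime $p$ in this range with probability $B/p$. With the remaining probability, let $M_1$ be an independent draw of $M_0$. By (6), the total probability given to the individual primes is at most
$$
B\,\frac{\lambda(Lv)-\lambda(x)}{\log x}=o(1).
$$
So $M_1$ is well defined for large $v$, and (15) holds with $M_1$ in place of $M_0$ for all primes in $(z,Lv]$. Because $B\ge1$,
$$
\mathbb EM_1\le(2z)^{m+1}x^B+B\pi(Lv)=o(v^B).
$$

*General $k$.* Take $M=(z^2)!\,M_1$. Then $\mathbb EM=o(v^B)$. By (11), (12) and (15), once $v$ is large we have $\mathbb E\gcd(p,M)\ge L$ for every prime in $(z,Lv]$.

Let $k\le Lv$. If $k$ has a prime factor $p>z$, then $\gcd(k,M)\ge\gcd(p,M)$ and (9) follows. If $k\le z$, then $k$ divides $M$. In the remaining case $k>z$ and all its prime factors are at most $z$. Multiply those factors together, with multiplicity, until the product first exceeds $z$. The result is a divisor of $k$ in $(z,z^2]$, so $\gcd(k,M)>z>L$. ∎

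### 4.2 Signed autocorrelations

An oscillating component can alias a prime while adding almost nothing to $\tau$. We can then afford one component for each prime. Kritzer et al. (2019) use a related device in their lower bound for lattice rules.

**Lemma 3.** *For $1\le s\le T/2$ there is a finite chain in $\mathcal C(s,T)$ with $\tau\le s+\log T$ and*
$$
k\tau_k\ge c\sqrt{T\log T}\quad\text{for every }k\ge2 .
$$

*Proof.* Put $x=\sqrt{T\log T}\ge2$. Choose $\beta$ with $(1+\beta)/(1-\beta)=3s$. Then $\beta\le r$ by (3). Take
$$
\rho_\ell=\frac13\,1\{\ell=0\}+\frac13\beta^\ell+\frac1{3\pi(x)}\sum_{p\le x}r^\ell\cos\frac{2\pi\ell}p .
$$
By (4), each component makes a nonnegative contribution to every $\tau_k$. Since $1-\cos(2\pi/p)\ge8/p^2$ and $\sinh(1/T)\le2/T$, for $p\le x$ we have
$$
\sum_{\ell\in\mathbb Z}r^{|\ell|}\cos\frac{2\pi\ell}p
=\frac{\sinh(1/T)}{\cosh(1/T)-\cos(2\pi/p)}
\le\frac{p^2}{4T}\le\frac{\log T}4 .
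$$
Therefore $s\le\tau\le s+1/3+(\log T)/12\le s+\log T$.

If $k>x$, the first component gives $k\tau_k\ge x/3$. If $2\le k\le x$, choose a prime $p$ dividing $k$. The component for $p$ gives
$$
k\tau_k\ge\frac{k\coth(k/(2T))}{3\pi(x)}\ge\frac{2T}{3\pi(x)}\ge\frac{cT\log T}x=cx. \qquad ∎
$$

## 5 Guaranteed efficiency

The inequalities of Section 3 and the examples of Section 4 agree in the limit.

**Theorem 1.** *Fix $\theta>0$ and $A\ge1$. Then*
$$
\lim_{s\to\infty}G_+(\theta,s,s^A)=
\begin{cases}
1+\theta,&A<2,\\
\max\{1,(1+\theta)/A\},&A\ge2,
\end{cases} \tag{16}
$$
*and*
$$
\lim_{s\to\infty}G(\theta,s,s^A)=
\begin{cases}
1+\theta,&A<2,\\
1,&A\ge2.
\end{cases}
$$
*Each limit is attained by a possibly random thinning factor whose distribution depends only on $\theta$, $s$ and $A$.*

*Proof.* We always have $1\le\sup_k\mathrm{eff}(k)\le1+\theta$. Also $\sup_k\mathrm{eff}(k)\ge W_1/\mathbb EW_K$ for any random $K$.

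For $A<2$, use Proposition 3 with $x=\sqrt{N+1}=s^{A/2+o(1)}$. Then $x\to\infty$ and $x\log x=o(s)$. Hence $\mathbb EW_K\le(1+o(1))\tau$ uniformly over $\mathcal C(s,s^A)$, and both limits equal $1+\theta$.

Now let $A\ge2$. For nonnegative autocorrelations, use Proposition 2 with $x=s$. Since $\theta$ is fixed, (6) gives $Z(s)=\log s+O(1)$. Since $\log N=(A+o(1))\log s$, we get $\mathbb EW_K\le(A+o(1))\tau$ uniformly over $\mathcal C_+(s,s^A)$. Using this $K$ when $A<1+\theta$, and $K=1$ otherwise, gives the lower bound in (16).

For the upper bound, fix $L\in[1,A)$ and take $M$ from Lemma 2 with $v=s$. Then $w=s\,\mathbb EM/(2s^A)\to0$. Lemma 1 with $\beta=0$ gives a chain in $\mathcal C_+(s,s^A)$ with $\tau\le s+1$. In (10), let $s\to\infty$ and then $L\uparrow A$.

Finally, for signed autocorrelations and $A\ge2$, take the chain of Lemma 3. It has $W_1=O(s)$, while $W_k\ge cs\sqrt{\log s}$ for all $k\ge2$. So $k=1$ is optimal for large $s$. ∎

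If $A\ge2$ and $A>1+\theta$, we may choose $L>1+\theta$ in this proof. Then $W_k\ge s\min(2+\theta,L)>W_1$ for all $k\ge2$, once $s$ is large. Every thinning factor $k\ge2$ is then strictly worse than not thinning, although the autocorrelations are nonnegative and $\tau$ is as large as we like. On the same chains, stratified thinning gains a factor approaching $1+\theta$.

The randomness in Theorem 1 is needed. Even for $1<A<2$, no deterministic $k\ge2$ is safe over the whole class.

**Proposition 4.** *Fix $\theta>0$ and $A>1$. For all large $s$ and every $k\ge2$, some chain in $\mathcal C_+(s,s^A)$ has $\mathrm{eff}(k)<1$.*

*Proof.* Let $T=s^A$. Take $M=k$ with probability $\min\{1,T/(ks)\}$, and $M=1$ otherwise. Then $\mathbb EM\le1+T/s\le2T/s$, so Lemma 1 applies with $v=s$ and $\beta=0$. From (8), $k\tau_k\ge\min(ks,T)$. Therefore, for large $s$,
$$
W_k\ge\min\{(2+\theta)s,\,T\}>(1+\theta)(s+1)\ge W_1. \qquad ∎
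$$

## 6 Two autoregressive envelopes

Under condition (1), the lower bound of Owen (2017) reads
$$
\mathrm{eff}(k)\ge\frac{1+\theta}{k+\theta}\,\frac{\coth(1/(2s))}{\coth(k/(2T))}.
$$
By (3), the right side never exceeds $(1+\theta)(s+1/2)/T$. It therefore certifies no gain once $T\ge(1+\theta)(s+1/2)$. The next theorem shows that the full gain persists for $T=s^A$ with any $A<2$, and it limits what can be guaranteed for larger $A$.

For $0<\kappa\le1$, let $G_\kappa(\theta,s,T)$ be the infimum of $\sup_k\mathrm{eff}(k)$ over chains with
$$
\kappa e^{-\ell/s}\le\rho_\ell\le e^{-\ell/T},\qquad\ell\ge1 .
$$
Condition (1) is the case $\kappa=1$.

**Theorem 2.** *Fix $\theta>0$ and $A\ge1$, and let $s\to\infty$.*

*(a) For fixed $\kappa\in(0,1)$, $G_\kappa(\theta,s,s^A)$ converges to the right side of (16).*

*(b) The lower limit of $G_1(\theta,s,s^A)$ is at least the right side of (16). If $A\ge3$, its upper limit is at most $\max\{1,(1+\theta)/(A-1)\}$.*

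*Proof.* These chains have $\tau\ge\kappa\coth(1/(2s))\ge2\kappa s$. The lower bounds in the proof of Theorem 1 use $\tau\ge s$ only through $s=O(\tau)$, so they apply here. The upper bound for $A<2$ follows from (4).

For the other upper bounds, fix $R\ge1$ and put $v=Rs$.

In part (a) with $A\ge2$, take $M$ from Lemma 2 with $L<A$, and use Lemma 1 with $\beta=e^{-1/s}$. Then $w\to0$, so $\rho_\ell\ge\kappa e^{-\ell/s}$ for large $s$.

In part (b) with $A\ge3$, apply Lemma 2 with $A-1$ in place of $A$ and with $L<A-1$. Use Lemma 1 with $\beta=e^{-1/(2s)}$. Now $w=o(v^{A-1}/s^A)=o(1/s)$, so $1-w\ge\beta$ for large $s$. For $\ell\ge1$ this gives
$$
\rho_\ell\ge\beta^{\ell+1}\ge\beta^{2\ell}=e^{-\ell/s}.
$$

In both cases (3) and (8) give $\tau\le Rs+4s+1$. In (10), let $s\to\infty$, then $R\to\infty$, and then let $L$ increase to its bound. ∎

The examples in part (a) have $\sup_{\ell\ge1}|\rho_\ell-e^{-\ell/s}|\le w\to0$. A plot of their autocorrelations would look like that of an AR(1) process. The damage is done by a long tail of very small spikes.

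## 7 Large evaluation costs

For fixed $\theta$, aliasing can at worst remove a gain of $1+\theta$. Here we let $\theta$ vary and ask how far the best thinning factor can be from the benchmark in (5). Define
$$
\Lambda_+(T)=\sup_{\theta>0}\ \sup_{\mathcal C_+(1,T)}\ \inf_{k\ge1}\frac{W_k}{\theta+\tau},
$$
and define $\Lambda(T)$ in the same way using $\mathcal C(1,T)$. By Proposition 1, this ratio is at most 4 for reversible chains, and so is its analogue for stratified thinning of any chain.

**Theorem 3.** *As $T\to\infty$,*
$$
\Lambda_+(T)=(1+o(1))\frac{\log T}{\log\log T}.
$$
*For all large $T$,*
$$
c\,T^{1/4}(\log T)^{1/4}\le\Lambda(T)\le C\,T^{1/4}(\log T)^{3/4}.
$$

*Proof.* Put $H=\log T/\log\log T$.

*Upper bound for $\Lambda_+$.* Let $y=\theta+\tau\ge1$. Summing over dyadic intervals shows that $y\sum_{p>y}(\log p)/p^2\le8$. Also $1/(p+\theta)\ge1/p-y/p^2$. Therefore
$$
Z(Hy)\ge\lambda(Hy)-\lambda(y)-8\ge\log H-C .
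$$
Proposition 2 with $x=Hy$ now gives, uniformly in $\theta$ and the chain,
$$
\frac{\mathbb EW_K}{\theta+\tau}\le\frac{2H+\log N}{\log H-C}=(1+o(1))H .
$$

*Lower bound for $\Lambda_+$.* Fix $\epsilon\in(0,1)$. Take $L=\theta=\lfloor(1-\epsilon)H\rfloor$ and $v=\log T$. We select primes from $(L,Lv]$ by the systematic scheme of Madow (1949).

Starting at 0, lay half-open intervals of length $L/p<1$ end to end, in increasing order of $p$. Draw $\xi$ uniformly from $[0,1)$, and select each prime whose interval contains one of $\xi,\xi+1,\xi+2,\dots$. The prime $p$ is selected with probability $L/p$. Let $M_0$ be the product of the selected primes, and put $M=\mathrm{lcm}(1,\dots,L)^2M_0$.

Condition (9) holds. If $k\le Lv$ has a prime factor $p>L$, then $\mathbb E\gcd(k,M)\ge p\cdot L/p=L$. If $k\le L$, then $k$ divides $M$. In the remaining case $k$ has a divisor $dp>L$ with $d\le L$ and $p\le L$, and $dp$ divides $M$.

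To bound $M_0$, let $h$ be the step function equal to $\log p$ on the interval for $p$. It is nondecreasing. Thus $h(\xi+j)\le\int_{\xi+j}^{\xi+j+1}h$ at every selected point except the last, where $h\le\log(Lv)$. It follows that
$$
\log M_0\le L\bigl(\lambda(Lv)-\lambda(L)\bigr)+\log(Lv).
$$
Hence $\log M\le L\log v+O(L)=(1-\epsilon+o(1))\log T$, and so $w\le1$ for large $T$.

Lemma 1 with $\beta=0$ now gives $W_k\ge Lv$ for all $k$. It also gives $\theta+\tau\le L+v+1=(1+o(1))v$. Thus $\Lambda_+(T)\ge(1-\epsilon-o(1))H$, and $\epsilon$ is arbitrary.

*Upper bound for $\Lambda$.* Put $\theta_0=T^{1/4}(\log T)^{3/4}$. If $\theta\le\theta_0$, then $W_1/(\theta+\tau)\le1+\theta_0$. If $\theta\ge T$, then $k=\lceil T\rceil$ has $\tau_k\le\coth(1/2)\le3$, so $W_k\le9\theta$. For $\theta_0<\theta<T$, Proposition 3 with $x=\max(\theta,\sqrt{N+1})$ gives
$$
\frac{\mathbb EW_K}{\theta+\tau}\le3+C\Bigl(1+\frac{\sqrt{T\log T}}{\theta_0}\Bigr)\log T=O(\theta_0).
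$$

*Lower bound for $\Lambda$.* Use Lemma 3 with $\theta=s=(T\log T)^{1/4}$. Then $W_1\ge s^2$, and $W_k\ge cs^2$ for $k\ge2$. For large $T$ we also have $\theta+\tau\le3s$. ∎

The nonnegative example in this proof has $\theta=o(\tau)$ and $\tau\to\infty$. By Proposition 1, stratified thinning attains $(1+o(1))(\theta+\tau)$ on it. The factor $\log T/\log\log T$ is therefore lost against a method that one could actually use.

## 8 Discussion

For fixed $\theta$ and slowly mixing chains, the benefit of thinning is much more robust than the bounds of Owen (2017) show. With nonnegative autocorrelations, the fraction of the ideal gain that is guaranteed is asymptotically at least $\log s/\log T$, where those bounds give $s/T$. When $T=s^A$ with $2\le A\le1+\theta$, that fraction is exact, even for a user who knows the whole autocorrelation function.

Two gaps remain. Under the exact condition (1), Theorem 2 places the denominator only between $A-1$ and $A$ for $A\ge3$, and we have no nontrivial upper bound for $2\le A<3$. The reason is that (1) forces $1-\rho_1\le1/s$, which limits the weight of our periodic components. For signed autocorrelations, the bounds in Theorem 3 differ by a factor of order $(\log T)^{1/4}$.

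Our examples were built to be extreme. They have large state spaces and many unrelated periods, and we do not suggest that common samplers resemble them. They show that a better guarantee for thinning requires a further assumption, such as reversibility or monotonicity, or else a change of method, such as stratification.

## References

Bakhvalov, N. S. (1961). An estimate of the mean remainder term in quadrature formulae. *Zh. Vychisl. Mat. Mat. Fiz.* 1, 64–77.

Cochran, W. G. (1946). Relative accuracy of systematic and stratified random samples for a certain class of populations. *Ann. Math. Statist.* 17, 164–177.

Gallagher, P. X. (1971). A larger sieve. *Acta Arith.* 18, 77–81.

Geyer, C. J. (1991). Markov chain Monte Carlo maximum likelihood. In *Computing Science and Statistics: Proceedings of the 23rd Symposium on the Interface*, 156–163.

Geyer, C. J. (1992). Practical Markov chain Monte Carlo. *Statist. Sci.* 7, 473–483.

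Karmarkar, N. (1982). Probabilistic analysis of some bin-packing problems. In *23rd Annual Symposium on Foundations of Computer Science*, 107–111.

Kritzer, P., Kuo, F. Y., Nuyens, D., and Ullrich, M. (2019). Lattice rules with random $n$ achieve nearly the optimal $O(n^{-\alpha-1/2})$ error independently of the dimension. *J. Approx. Theory* 240, 96–113. arXiv:1706.04502.

Łatuszyński, K. and Roberts, G. O. (2013). CLTs and asymptotic variance of time-sampled Markov chains. *Methodol. Comput. Appl. Probab.* 15, 237–247. arXiv:1102.2171.

MacEachern, S. N. and Berliner, L. M. (1994). Subsampling the Gibbs sampler. *Amer. Statist.* 48, 188–190.

Madow, W. G. (1949). On the theory of systematic sampling, II. *Ann. Math. Statist.* 20, 333–354.

Madow, W. G. and Madow, L. H. (1944). On the theory of systematic sampling, I. *Ann. Math. Statist.* 15, 1–24.

Montgomery, H. L. and Vaughan, R. C. (1973). The large sieve. *Mathematika* 20, 119–134.

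Montgomery, H. L. and Vaughan, R. C. (2007). *Multiplicative Number Theory I: Classical Theory*. Cambridge University Press.

Owen, A. B. (2017). Statistically efficient thinning of a Markov chain sampler. *J. Comput. Graph. Statist.* 26, 738–744. arXiv:1510.07727.

Riabiz, M., Chen, W. Y., Cockayne, J., Swietach, P., Niederer, S. A., Mackey, L., and Oates, C. J. (2022). Optimal thinning of MCMC output. *J. R. Stat. Soc. Ser. B* 84, 1059–1081. arXiv:2005.03952.

Rosenthal, J. S. (2003). Asymptotic variance and convergence rates of nearly-periodic MCMC algorithms. *J. Amer. Statist. Assoc.* 98, 169–177.
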